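\documentclass{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newcommand{\FIN}{\unskip\nobreak\hfill$\bullet$\medskip}
\newcommand{\Rea}{\mathbb{R}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Exp}{\mathbf{E}}
\newcommand{\Pd}{\mathcal{P}_2(\mathbb{R}^d)}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\Cov}{\operatorname{Cov}}

\newtheorem{Prop}{Proposition}[section]
\newtheorem{Lemm}[Prop]{Lemma}
\newtheorem{Theo}[Prop]{Theorem}
\newtheorem{Coro}[Prop]{Corollary}
\newtheorem{Nota}[Prop]{Remark}
\newtheorem{Ejem}[Prop]{Example}
\newtheorem{Defi}[Prop]{Definition}

\begin{document}

\title{\sc Least favourable dependence and barycenters in the Wasserstein space. Application to consensus confidence sets.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several units estimate a parameter in $\Rea^d$. The law of each error is known, but their joint law is not. On the real line the Wasserstein barycenter of the error laws is, in the convex order, the worst possible law of the averaged error. For $d\geq 2$ there is in general no worst law. We prove that one exists up to a dilation that depends only on the dimension: whatever the laws and the number of units, a single coupling, dilated by $8d$, dominates all couplings for all even convex losses. For convex increasing functions of the squared norm the barycenter itself has this property, with a dilation of sharp order $\sqrt d$. The ellipsoid defined by the covariance of the barycenter can nevertheless have arbitrarily small coverage, and we repair this through an affine equivariant barycenter. For normal errors its ellipsoid of radius $2.37\sqrt d$ has coverage $95\%$ under every dependence, and $2.33\sqrt d$ would not suffice. With matrix weights the volume is minimax among all confidence procedures, up to a factor $2.37$ per dimension. A trimmed version tolerates any proportion below $1/3$ of arbitrary estimates.
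\end{abstract}

\noindent{\small\textsc{AMS Subject Classification:} Primary 60E15, 62F25, Secondary 49Q22, 62F35.}

\noindent{\small\textsc{Keywords:} Wasserstein barycenter, convex order, unknown dependence, affine equivariance, confidence set, wide consensus, impartial trimming.}

\section{Introduction.}

Estimates that have to be combined are often dependent in an unknown way. Subsamples of one data set overlap, different methods are run on the same observations, and hospitals in a network share patients, laboratories and calibrations. Each unit can usually describe its own error, while nobody can describe the joint behavior of the errors. This paper studies what can then be guaranteed about a consensus of the estimates.

We assume that unit $i$, for $i=1,\dots,k$, reports an estimate $\hat\theta_i=\theta+Y_i$ of a parameter $\theta\in\Rea^d$, together with the law $P_i$ of its error. The laws are centered and belong to the set $\Pd$ of probabilities with finite second moment. The vector $(Y_1,\dots,Y_k)$ may be any \emph{coupling} of $P_1,\dots,P_k$. Given positive weights $\lambda_i$ adding to one, the consensus $\bar\theta=\sum_i\lambda_i\hat\theta_i$ has error $\bar Y=\sum_i\lambda_iY_i$.

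\'Alvarez-Esteban, del Barrio, Cuesta-Albertos and Matr\'an \cite{Wide} proposed to aggregate distributions through their \emph{barycenter}, a minimizer over $P\in\Pd$ of
\[
\sum_{i=1}^k\lambda_i\mathcal W_2^2(P,P_i),\qquad 
\mathcal W_2^2(P,Q):=\inf\{\Exp\|U-V\|^2:\ \mathcal L(U)=P,\ \mathcal L(V)=Q\},
\]
and to obtain a \emph{wide consensus} by trimming the most discrepant units. In their Section 3.1 they suggest that this also merges the confidence sets of the units into a consensus confidence set. They do not study its coverage, and that question is our starting point.

On the real line there is a complete explanation of why the idea should work. The barycenter is the law of the average $Z$ under the comonotone coupling, and
\begin{equation}\label{MN}
\Exp f(\bar Y)\leq \Exp f(Z)\quad\mbox{for every coupling and every convex }f
\end{equation}
(Meilijson and N\'adas \cite{MN}). Thus one attainable law bounds the error for all losses and all forms of dependence. For $d\geq2$ no coupling has this property in general (R\"uschendorf \cite{Ru04}). The available substitutes identify a worst coupling for one criterion fixed in advance. This may be the mean squared norm, which leads to the barycenter (Knott and Smith \cite{KS}, R\"uschendorf and Uckelmann \cite{RU}, Agueh and Carlier \cite{AC}), or the maximal correlation with a reference law (Ekeland, Galichon and Henry \cite{EGH}).

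Our main results recover (\ref{MN}) in every dimension, up to a dilation that depends neither on the laws nor on their number. Theorem \ref{universal} gives a coupling whose average $Z^*$ satisfies
\[
\Exp f(\bar Y)\leq\Exp f(8dZ^*)\quad\mbox{for every coupling and every even convex }f.
\]
The independent coupling trivially does this with the factor $k$, and we know of no earlier bound that is uniform in $k$. For $d\geq3$ no such bound exists if $f$ need not be even. Theorem \ref{tails} shows that, for convex increasing functions of $\|x\|^2$, the barycenter itself is least favourable up to a factor of sharp order $\sqrt d$. Both theorems hold uniformly over trimmings chosen from the data.

These results do not say that the barycenter has the right shape. The consensus ellipsoid of \cite{Wide} can have coverage close to zero for two independent normal errors in the plane (Example \ref{failure}). We therefore introduce the \emph{affine barycenter}, which maximizes the determinant of $\Cov(\bar Y)$ instead of its trace. It is equivariant under all affine maps, whereas the usual barycenter is equivariant under similarities. It leads to ellipsoids that are valid under every dependence, with dimension-free constants. For normal errors and suitable matrix weights, no confidence procedure of any kind improves on their volume by more than a constant factor per dimension (Theorem \ref{minimax}).

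The standard method of fusion under unknown correlations is the covariance intersection of Julier and Uhlmann \cite{JU}. It can lose a factor of order $\sqrt d$ per dimension (Example \ref{CI}). The majority vote of Gasparin and Ramdas \cite{GR} merges arbitrary dependent confidence sets, using only the sets and not the error laws. Ebert, Spokoiny and Suvorikova \cite{ESS} treat a different problem, that of confidence sets for a barycenter.

Section \ref{preliminary} contains preliminaries and the counterexample. The main results are stated in Section \ref{main}, which ends with the location-scatter case. Section \ref{computation} deals with trimming and computation. Proofs are collected in Section \ref{appendix}.

We close with some notation. We write $\mathcal L(X)$ for the law of $X$, $\ell_d$ for Lebesgue measure, $t^+=\max(t,0)$, and $\Sigma_i$ for the covariance matrix of $P_i$. Inequalities between symmetric matrices refer to the Loewner order, and $\|M\|_*$ is the sum of the singular values of $M$. For positive definite $S$ we put $\|x\|_S^2=x^tS^{-1}x$. The letters $g$ and $G$ denote standard normal elements of $\Rea$ and $\Rea^d$, and $\chi^2_{d,1-\beta}$ is the $(1-\beta)$-quantile of $\|G\|^2$. The constants $c$ and $C$ are positive and universal.

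\section{Barycenters and the error of a consensus}\label{preliminary}

For any square integrable vectors $Z,X_1,\dots,X_k$, with $\bar X=\sum_i\lambda_iX_i$,
\[
\sum_i\lambda_i\Exp\|Z-X_i\|^2=\Exp\|Z-\bar X\|^2+\sum_i\lambda_i\Exp\|X_i\|^2-\Exp\|\bar X\|^2 .
\]
Gluing optimal couplings along $Z$ gives the first part of the following known result. For the uniqueness see \cite{AC}.

\begin{Prop}\label{multi}
The barycenters of $P_1,\dots,P_k$ are the laws of $\bar X$ under the couplings that maximize $\Exp\|\bar X\|^2$. If some $P_i$ is absolutely continuous, the barycenter is unique.
\end{Prop}

Following \cite{Wide}, an $\alpha$-trimming of a probability is a probability whose density with respect to it is at most $1/(1-\alpha)$. The $\alpha$-trimmings of the weights are thus $\tau_i\lambda_i/(1-\alpha)$, where $\tau\in[0,1]^k$ and $\sum_i\tau_i\lambda_i=1-\alpha$. The corresponding consensus has error $\bar Y_\tau/(1-\alpha)$, with
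\[
\bar Y_\tau:=\sum_{i=1}^k\tau_i\lambda_iY_i .
\]
Impartial trimming selects $\tau$ from the data. For this reason our bounds involve $\max_\tau$, always taken over the whole cube $[0,1]^k$.

We measure the tail of an integrable $\xi\geq0$ at level $\beta\in(0,1)$ by its expected shortfall
\[
\ES_\beta(\xi):=\frac1\beta\int_{1-\beta}^1F_\xi^{-1}(u)\,du=\min_{t\in\Rea}\Big\{t+\frac1\beta\Exp(\xi-t)^+\Big\}.
\]
This is also the largest mean of $\xi$ under a $(1-\beta)$-trimming of $\Prob$. It is monotone, positively homogeneous and subadditive, and it is additive on nondecreasing functions of a common variable. Moreover,
\begin{equation}\label{ESprop}
\Exp\xi\leq\ES_\beta(\xi)\leq\Exp\xi/\beta,\qquad \Prob\big(\xi>\ES_\beta(\xi)\big)\leq\beta .
\end{equation}

If $P_i=N(0,\Sigma_i)$ with $\Sigma_i$ nonsingular, the barycenter is $N(0,\bar\Sigma)$, where $\bar\Sigma$ is the only positive definite solution of
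\begin{equation}\label{KSeq}
\sum_i\lambda_i\big(\bar\Sigma^{1/2}\Sigma_i\bar\Sigma^{1/2}\big)^{1/2}=\bar\Sigma
\end{equation}
(see \cite{AC,Wide}). The consensus set suggested in \cite{Wide} is then $\{x:\|x-\bar\theta\|_{\bar\Sigma}\leq r\}$. No fixed radius makes it valid.

\begin{Ejem}\label{failure}{\rm
Take $d=k=2$, equal weights, and
\[
\bar\Sigma=\begin{pmatrix}1&0\\0&\varepsilon^2\end{pmatrix},\qquad
A_\pm=\begin{pmatrix}1&\pm1/2\\ \pm1/2&1\end{pmatrix},\qquad \Sigma_\pm=A_\pm\bar\Sigma A_\pm .
\]
Since $(\bar\Sigma^{1/2}\Sigma_\pm\bar\Sigma^{1/2})^{1/2}=\bar\Sigma^{1/2}A_\pm\bar\Sigma^{1/2}$, equation (\ref{KSeq}) holds. If the errors are independent with laws $N(0,\Sigma_\pm)$, the second coordinate of $\bar Y$ is normal with variance at least $1/8$. Hence $\Prob(\|\bar Y\|_{\bar\Sigma}\leq r)\leq4r\varepsilon/\sqrt\pi$, which tends to zero with $\varepsilon$.
}\end{Ejem}

\section{Least favourable laws and affine barycenters}\label{main}

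Throughout, $P_1,\dots,P_k\in\Pd$ are centered. Our first theorem, proved in subsection \ref{proofU}, makes no further assumption.

\begin{Theo}\label{universal}
There is a coupling $(X_1,\dots,X_k)$ of $P_1,\dots,P_k$ whose average $Z^*=\sum_i\lambda_iX_i$ satisfies
\[
\Exp\max_\tau f(\bar Y_\tau)\leq\Exp f(8dZ^*)
\]
for every coupling $(Y_1,\dots,Y_k)$ and every even convex function $f:\Rea^d\to\Rea$.
\end{Theo}

Let $N$ be any seminorm and take $f=(N-t)^+$. By (\ref{ESprop}), the set
\[
\big\{x:\ N(x-\bar\theta)\leq8d\,\ES_\beta(N(Z^*))\big\}
\]
contains $\theta$ with probability at least $1-\beta$ under every dependence. So a single law calibrates confidence sets of all symmetric convex shapes and all levels. Since that law is attainable, it determines each worst-case expected shortfall within the factor $8d$. The next result shows that both the dilation and the symmetry are needed.

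\begin{Prop}\label{limits}
\begin{itemize}
\item[(a)] In Theorem \ref{universal}, $8d$ cannot be replaced by a number smaller than $\sqrt d$.
\item[(b)] If $d\geq3$ and $K\geq1$, there are centered, finitely supported laws for which no coupling satisfies $\Exp f(\bar Y)\leq\Exp f(KZ^*)$ for all couplings $Y$ and all convex $f$.
\end{itemize}
\end{Prop}

We have not determined the best factor between $\sqrt d$ and $8d$, and the proof of Theorem \ref{universal} does not identify the coupling. For the Euclidean norm both questions can be answered. We call a centered vector $Z$ \emph{$K$-subgaussian} if $\Prob(|a\cdot Z|>t)\leq2e^{-t^2/2K^2}$ for all unit vectors $a$ and all $t>0$.

\begin{Theo}\label{tails}
Let $\mathcal L(Z)$ be any barycenter of $P_1,\dots,P_k$. For every coupling and every $\beta\in(0,1)$,
\begin{equation}\label{tailbound}
\ES_\beta\big(\max_\tau\|\bar Y_\tau\|^2\big)\leq\min\Big\{14d\,\ES_\beta(\|Z\|^2),\ (1+1/\beta)\,\Exp\|Z\|^2\Big\}.
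\end{equation}
If $Z$ is $K$-subgaussian, the left hand side is also at most $CK^2d\log(2/\beta)$. For every $d$ and $\beta$ there are examples in which
\[
\ES_\beta(\|\bar Y\|^2)=\min\{d,\lfloor1/\beta\rfloor\}\,\ES_\beta(\|Z\|^2).
\]
\end{Theo}

Since it holds for all $\beta$, the first bound in (\ref{tailbound}) is equivalent to
\[
\Exp\max_\tau\psi(\|\bar Y_\tau\|^2)\leq\Exp\psi(14d\|Z\|^2)\quad\mbox{for all convex nondecreasing }\psi .
\]
The barycenter is defined by maximizing one moment, but it nearly maximizes all the higher ones. Note also that the subgaussian hypothesis concerns the barycenter alone.

To pass from balls to ellipsoids we must choose the norm in which the barycenter is computed. The mistake in Example \ref{failure} is to compute it in one norm and then measure the error in another. The following definition makes the two norms agree.

\begin{Defi}\label{affdef}
Assume that $\sum_i\Sigma_i$ is nonsingular. An \emph{affine barycenter} of $P_1,\dots,P_k$ is the law of $\sum_i\lambda_iX_i$ under a coupling that maximizes $\det\Cov(\sum_i\lambda_iX_i)$.
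\end{Defi}

The definition makes sense for noncentered laws too, and it is clearly equivariant under every invertible affine map. Maximizing a determinant to obtain a self-consistent norm is a classical device (Kiefer and Wolfowitz \cite{KW}, Lewis \cite{Lewis}). Gaussian couplings that maximize determinants appear in the work of Courtade and Liu \cite{CL} on Brascamp--Lieb inequalities.

\begin{Prop}\label{affine}
Affine barycenters exist and share one covariance matrix, $S$. Furthermore:
\begin{itemize}
\item[(a)] A law with nonsingular covariance $H$ is an affine barycenter if and only if it is a barycenter for the norm $\|\cdot\|_H$. It is unique if some $P_i$ is absolutely continuous.
\item[(b)] Among the positive definite $H$ such that $\Exp\|\bar Y\|_H^2\leq d$ for every coupling, $S$ is the only one of least determinant.
\end{itemize}
\end{Prop}
\noindent{\bf Proof:} The matrices $\Cov(\bar Y)$ form a compact convex set $\mathcal K$, which contains the nonsingular matrix $\sum_i\lambda_i^2\Sigma_i$. The strictly concave function $\log\det$ has a unique maximizer $S$ on $\mathcal K$. A nonsingular $H\in\mathcal K$ equals $S$ if and only if $\tr(H^{-1}H')\leq d$ for all $H'\in\mathcal K$. Together with Proposition \ref{multi}, this gives (a) and shows that $S$ satisfies the condition in (b). Any $H$ as in (b) has $\tr(H^{-1}S)\leq d$, so $\det S\leq\det H$, with equality only if $H=S$. \FIN

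We can now apply Markov's inequality and Theorem \ref{tails} in coordinates where $S=I_d$.

\begin{Coro}\label{coverage}
Let $\mathcal L(Z)$ be an affine barycenter and $r^2=\min\{14d\,\ES_\beta(\|Z\|_S^2),\,d/\beta\}$. Then $\Prob(\|\bar\theta-\theta\|_S\leq r)\geq1-\beta$ under every coupling. If $S^{-1/2}Z$ is $K$-subgaussian, the same holds with $r^2=CK^2d\log(2/\beta)$.
\end{Coro}

\subsection{Location-scatter families}

From now on the $\Sigma_i$ are nonsingular, and the consensus is computed from them alone. Non-elliptical location-scatter families need not be closed for barycenters (see Aldrigo \cite{Aldrigo}), and we do not use any such closure. The role of (\ref{KSeq}) is taken by
\begin{equation}\label{power}
\sum_{i=1}^k\lambda_i\big(\Gamma^{-1/2}\Sigma_i\Gamma^{-1/2}\big)^{1/2}=I_d .
\end{equation}
Lim and P\'alfia \cite{LP} proved that this equation has a unique positive definite solution $\Gamma$, their power mean of order $1/2$, and that it is equivariant under linear changes of coordinates. The shape of the errors enters only through their one-dimensional marginals, by means of
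\[
\kappa_\beta:=\max_i\ \sup_{a\neq0}\frac{\ES_\beta\big((a\cdot Y_i)^2\big)}{a^t\Sigma_ia}.
\]
In a location-scatter family this number depends only on the generator. We always have $\kappa_\beta\leq1/\beta$. Log-concave laws have exponential tails, so that $\kappa_\beta\leq C\log^2(2/\beta)$. For normal laws $\kappa_\beta=\ES_\beta(g^2)$.

\begin{Theo}\label{locscatter}
For every coupling,
\[
\ES_\beta\big(\max_\tau\|\bar Y_\tau\|_\Gamma^2\big)\leq d\kappa_\beta .
\]
In particular, $\{x:\|x-\bar\theta\|^2_\Gamma\leq d\kappa_\beta\}$ has coverage at least $1-\beta$. If the errors are normal and independent, $d\kappa_\beta$ can be replaced in this set by $\chi^2_{d,1-\beta}$. If the $P_i$ belong to one absolutely continuous elliptical family, their affine barycenter is the centered member with covariance $\Gamma$.
\end{Theo}

To discuss optimality, call a Borel set $A$ \emph{valid} if $\Prob(\bar Y\in A)\geq1-\beta$ for every coupling. Let $\rho(A)$ be the radius $r$ for which $\{\|x\|_\Gamma\leq r\}$ has the same volume as $A$. Theorem \ref{locscatter} provides a valid set with $\rho^2=d\kappa_\beta$.

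\begin{Theo}\label{optimal}
\begin{itemize}
\item[(a)] If the errors are normal, every valid set has $\rho^2\geq\chi^2_{d,1-\beta}$.
\item[(b)] For every $d$ and every $t<\ES_\beta(|g|)$ there are normal errors for which $\{\|x\|_\Gamma\leq t\sqrt d\}$ is not valid.
\item[(c)] There is a universal $\beta_0>0$ such that, if the errors are log-concave and $\beta\leq\beta_0$, every valid ellipsoid centered at the origin has $\rho^2\geq cd$.
\end{itemize}
\end{Theo}

For normal errors and $\beta=0.05$ we have $\sqrt{\kappa_\beta}\approx2.363$, $\ES_\beta(|g|)\approx2.338$ and $\chi^2_{d,0.95}>d$. So the radius is sharp within $1.1\%$ in every dimension. For every given collection of matrices, the volume is minimal up to a factor $2.37^d$. Part (c) extends the second conclusion, among ellipsoids and with another constant, to all log-concave shapes.

So far the center has been a prescribed average. With matrix weights we can compete with all procedures. Let $S_*$ maximize $\det H$ subject to $0\leq H\leq\Sigma_i$ for all $i$. This concave program in $\log\det H$ is strictly feasible, so it has Lagrange multipliers $\Lambda_i\geq0$ with
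\begin{equation}\label{KKT}
\sum_i\Lambda_i=S_*^{-1},\qquad\Lambda_i(\Sigma_i-S_*)=0 .
\end{equation}

\begin{Theo}\label{minimax}
Let $\theta_*=S_*\sum_i\Lambda_i\hat\theta_i$. The ellipsoid $\{x:\|x-\theta_*\|^2_{S_*}\leq d\kappa_\beta\}$ has coverage at least $1-\beta$ under every coupling. Conversely, let the errors be normal, and let $A=A(\hat\theta_1,\dots,\hat\theta_k)$ be any jointly measurable random set with coverage at least $1-\beta$ for every $\theta$ and every coupling. Then, for some jointly normal coupling,
\[
\sup_\theta\Exp\,\ell_d(A)\geq\ell_d\big\{x:\|x\|_{S_*}^2\leq\chi^2_{d,1-\beta}\big\}.
\]
\end{Theo}

For two estimates, the inscribed ellipsoid was proposed as a fusion rule by Benaskeur \cite{Ben}, and minimax linear fusion for the mean squared error is studied in \cite{LD}. The matrix $S_*$ need not dominate the covariance of $\theta_*$. Theorem \ref{minimax} shows that such domination is unnecessary for coverage.

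\section{Wide consensus and its computation}\label{computation}

We now allow discrepant units. All units report nonrandom positive definite matrices $\Sigma_i$. There is an unknown, nonrandom set $\mathcal G$ of units, of weight at least $1-\alpha$, whose errors are centered with the reported covariances. The constant $\kappa_\beta$ refers to these units only. The other estimates are arbitrary and may depend on everything else.

Write $\Gamma(w)$ for the solution of (\ref{power}) with weights $w$. It depends continuously on $w$. Let $w$ be an $\alpha$-trimming of $\lambda$ that minimizes $\det\Gamma(w)$, and put $\Gamma_\alpha=\Gamma(w)$. To trim the locations, let $\alpha'=\alpha/(1-\alpha)$ and
\[
D(x):=\min\Big\{\max_\tau\Big\|\sum_i\tau_iv_i(\hat\theta_i-x)\Big\|_{\Gamma_\alpha}:\ 0\leq v_i\leq w_i,\ \sum_iv_i\geq1-\alpha'\Big\}.
\]
This second step uses the idea of resilience of Steinhardt, Charikar and Valiant \cite{SCV}. Both steps are affine equivariant.

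\begin{Theo}\label{wide}
Let $\alpha<1/3$. The function $D$ attains its minimum and, under every dependence, with probability at least $1-\beta$ all its minimizers $\tilde\theta$ satisfy
\[
\|\tilde\theta-\theta\|_{\Gamma_\alpha}\leq\frac{2(1-\alpha)}{1-3\alpha}\sqrt{d\kappa_\beta}.
\]
Moreover $\det\Gamma_\alpha\leq\det\Gamma(\lambda^{\mathcal G})$, where $\lambda^{\mathcal G}$ is $\lambda$ conditioned on $\mathcal G$.
\end{Theo}

Thus the discrepant units can neither destroy the coverage nor inflate the volume by more than a constant factor per dimension. By \cite{LP}, the map
\begin{equation}\label{iter}
H\mapsto\sum_iw_iH^{1/2}\big(H^{-1/2}\Sigma_iH^{-1/2}\big)^{1/2}H^{1/2}
\end{equation}
contracts the Thompson metric by the factor $1/2$. Its iterates converge to $\Gamma(w)$ at that rate from any starting point. The concentration steps of \cite{Wide} then take the following form.

\medskip
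\textbf{The algorithm}
\begin{enumerate}
\item[0.] Choose an $\alpha$-trimming $w$ of $\lambda$.
\item Compute $\Gamma=\Gamma(w)$ by iterating (\ref{iter}).
\item Compute $\delta_i=\|\Gamma^{-1/2}\Sigma_i^{1/2}\|_*$ for $i=1,\dots,k$.
\item Replace $w$ by an $\alpha$-trimming $w'$ that minimizes $\sum_iw_i'\delta_i$, that is, retain the units with the smallest $\delta_i$.
\item Return to step 1 as long as the determinant decreases.
\end{enumerate}

No step increases the determinant. Indeed, the $\delta_i$ do not depend on the coordinates, and in those where $\Gamma(w')=I_d$ we have
\[
d=\sum_iw_i\delta_i\geq\sum_iw_i'\delta_i\geq\sum_iw_i'\tr(\Gamma^{-1/2}\Sigma_i^{1/2})=\tr(\Gamma^{-1/2})\geq d(\det\Gamma)^{-1/2d}.
\]
As usual with impartial trimming, the algorithm may stop at a local solution. This affects only the volume, because the proof of coverage applies to any nonrandom $\alpha$-trimming. We do not claim an efficient method for minimizing $D$.

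\begin{Ejem}\label{CI}{\rm
Suppose that each of $k=d$ hospitals measures one variable accurately. The errors are normal, and $\Sigma_j$ is diagonal with entry $1$ in position $j$ and $M\geq d$ elsewhere. Hadamard's inequality gives $S_*=I_d$, so Theorem \ref{minimax} yields a $95\%$ confidence ball of radius $2.37\sqrt d$. Covariance intersection reports a matrix $H=(\sum_j\omega_j\Sigma_j^{-1})^{-1}$ for some probability vector $\omega$. Since $\tr(H^{-1})\leq2$, we have $(\det H)^{1/d}\geq d/2$. Its ellipsoid $\{\|x\|_H^2\leq\chi^2_{d,0.95}\}$ therefore has at least the volume of a ball of radius $d/\sqrt2$.
}\end{Ejem}

\section{Technical details and proofs}\label{appendix}

\subsection{Supplementary results}

We use three results from the literature. The first is Kellerer's duality theorem \cite{Kellerer}. The second, due to van Handel \cite{vH}, strengthens Talagrand's comparison theorem, and is needed only for the subgaussian bounds. The third is the solution of the slicing problem by Klartag and Lehec \cite{KL}, and is needed only for Theorem \ref{optimal}(c).

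\begin{Theo}\label{duality}
Let $\mu_1,\dots,\mu_n\in\Pd$, and let $F$ be continuous with $0\leq F(x_1,\dots,x_n)\leq A\sum_i\|x_i\|^2$ for some $A$. Then $\Exp F$ attains its maximum $V$ over the couplings of $\mu_1,\dots,\mu_n$. There are $\mu_i$-integrable functions $\varphi_i:\Rea^d\to(-\infty,\infty]$ with $F\leq\sum_i\varphi_i(x_i)$ everywhere and $\sum_i\int\varphi_i\,d\mu_i=V$.
\end{Theo}

\begin{Theo}\label{comparison}
There is a universal $c_1$ such that $\Exp f(W)\leq\Exp f(c_1KG)$ for every centered $K$-subgaussian vector $W$ and every convex $f$.
\end{Theo}

\begin{Theo}\label{slicing}
There is a universal $c_2$ such that every log-concave density on $\Rea^m$ with identity covariance is bounded by $c_2^m$.
\end{Theo}

We also recall Auerbach's lemma, applied to the quotient by the kernel of a seminorm $N$ on $\Rea^d$. It gives at most $d$ pairs of vectors $(a_l,b_l)$ such that, for all $x$,
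\begin{equation}\label{auerbach}
N(b_l)=1,\qquad|a_l\cdot x|\leq N(x),\qquad N\Big(x-\sum_l(a_l\cdot x)b_l\Big)=0 .
\end{equation}

\subsection{Proofs of Theorem \ref{universal} and Proposition \ref{limits}}\label{proofU}

In this subsection and the next we absorb the weights, writing $\mu_i=\mathcal L(\lambda_iY_i)$. The key lemma says that couplings chosen separately for each pair of laws can be replaced by one joint coupling, at a price that depends only on $d$. A related problem, for transport costs instead of correlations, is studied by Li and Anantharam \cite{LA}.

\begin{Lemm}\label{gluing}
Let $\mu_1,\dots,\mu_k\in\Pd$ be centered, and let $Q_1,\dots,Q_n$ be finitely supported. For each $i,j$ let $(X_{ij},R_{ij})$ be any coupling of $\mu_i$ and $Q_j$. Then there is a coupling $(X_1,\dots,X_k,R_1,\dots,R_n)$ of all these laws such that
\[
\sum_{i,j}\Exp|R_{ij}\cdot X_{ij}|\leq8d\sum_j\Exp\Big|R_j\cdot\sum_iX_i\Big| .
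\]
\end{Lemm}
\noindent{\bf Proof:} Apply Theorem \ref{duality} to $F=\sum_j|r_j\cdot\sum_ix_i|$. Call $V$ the maximum, and $\varphi_i,\psi_j$ the dual functions. After adding constants we may assume that $\int\varphi_i\,d\mu_i=0$ for all $i$, so that $\sum_j\int\psi_j\,dQ_j=V$. Since $F\geq0$, we have $\sum_i\inf\varphi_i\geq-V$. Hence
\begin{equation}\label{pospart}
\sum_i\int\varphi_i^+\,d\mu_i=\sum_i\int(-\varphi_i)^+\,d\mu_i\leq V .
\end{equation}
Given $I\subset\{1,\dots,k\}$, integrate the dual inequality in the variables $x_i$, $i\notin I$. As the $\mu_i$ are centered, Jensen's inequality yields
\begin{equation}\label{subset}
\sum_j\Big|r_j\cdot\sum_{i\in I}x_i\Big|\leq\sum_{i\in I}\varphi_i(x_i)+\sum_j\psi_j(r_j).
\end{equation}

For $p\in(0,1)$ let $s_i(p)$ and $t_j(p)$ be the $(1-p)$-quantiles of $\varphi_i$ under $\mu_i$ and of $\psi_j$ under $Q_j$. Define
\[
C_i(p)=\{\varphi_i\leq s_i(p)\}\cup\{0\},\qquad D_j(p)=\{r\in\operatorname{supp}Q_j:\ \psi_j(r)\leq t_j(p)\},
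\]
and $m(p)=\sum_is_i(p)^++\sum_jt_j(p)$. These sets have probability at least $1-p$. By (\ref{pospart}), $\int_0^1m(p)\,dp\leq2V$.

Fix $p$. By (\ref{subset}), the seminorm $N(x)=\sum_j\max_{r\in D_j(p)}|r\cdot x|$ is at most $m(p)$ on the Minkowski sum $C_1(p)+\dots+C_k(p)$. Take $(a_l,b_l)$ as in (\ref{auerbach}). Because $0\in C_i(p)$,
\[
\sum_i\sup_{x\in C_i(p)}|a_l\cdot x|\leq\sum_i\sup_{x\in C_i(p)}a_l\cdot x+\sum_i\sup_{x\in C_i(p)}(-a_l\cdot x)\leq2m(p).
\]
For $r\in D_j(p)$, the last identity in (\ref{auerbach}) gives $r\cdot x=\sum_l(a_l\cdot x)(r\cdot b_l)$. So the numbers $A_{ij}(p)=\sup\{|r\cdot x|:x\in C_i(p),\,r\in D_j(p)\}$, which are nonincreasing in $p$, satisfy
\[
\sum_{i,j}A_{ij}(p)\leq\sum_l2m(p)N(b_l)\leq2d\,m(p).
\]

Finally, $\Prob(|R_{ij}\cdot X_{ij}|>A_{ij}(p))\leq2p$. The $(1-u)$-quantile of $|R_{ij}\cdot X_{ij}|$ is therefore at most $A_{ij}(u/2)$, and
\[
\sum_{i,j}\Exp|R_{ij}\cdot X_{ij}|\leq2\int_0^1\sum_{i,j}A_{ij}(p)\,dp\leq8dV .
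\]
A coupling that attains $V$ has the required property. \FIN

\noindent\textbf{Proof of Theorem \ref{universal}:}
Let $\mathcal F$ be the cone of functions that are maxima of finitely many functions of the form $|r\cdot x|-t$. Every even convex function is an increasing limit of elements of $\mathcal F$, so it suffices to consider these. Let $\Pi$ be the convex, weakly compact set of joint laws with marginals $\mu_1,\dots,\mu_k$. For $f\in\mathcal F$ and $\pi,\pi'\in\Pi$ put
\[
\Delta_{f,\pi'}(\pi)=\int f\Big(8d\sum_ix_i\Big)d\pi-\int\max_\tau f\Big(\sum_i\tau_ix_i\Big)d\pi' .
\]
This is affine in $\pi$. It is also continuous, because $f$ is Lipschitz and the marginals are fixed.

Fix finitely many pairs $(f_j,\pi_j)$, $j=1,\dots,n$, and let $(X_{1j},\dots,X_{kj})$ have law $\pi_j$. Choose measurably a maximizing vertex $\tau$ of the cube, and the slope $R_j'$ of an affine piece of $f_j$ that is active at $\sum_i\tau_iX_{ij}$. Then $R_j'$ takes finitely many values and, with $f_j^*$ the convex conjugate,
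\[
\max_\tau f_j\Big(\sum_i\tau_iX_{ij}\Big)\leq\sum_i|R_j'\cdot X_{ij}|-f_j^*(R_j').
\]
Apply Lemma \ref{gluing} with $R_{ij}=R_j'$. Since $f_j$ is even, $f_j(x)\geq|r\cdot x|-f_j^*(r)$ for all $r$. We obtain
\[
\sum_j\Exp\max_\tau f_j\Big(\sum_i\tau_iX_{ij}\Big)\leq\sum_j\Exp\Big(8d\Big|R_j\cdot\sum_iX_i\Big|-f_j^*(R_j)\Big)\leq\sum_j\Exp f_j\Big(8d\sum_iX_i\Big).
\]
The same argument applies to the functions $u_jf_j$ for any $u_j\geq0$. Thus for every such $u$ there is a $\pi$ with $\sum_ju_j\Delta_{f_j,\pi_j}(\pi)\geq0$.

By the separation theorem, the compact convex set $\{(\Delta_{f_j,\pi_j}(\pi))_j:\pi\in\Pi\}$ must meet $[0,\infty)^n$. So the closed sets $\{\Delta_{f,\pi'}\geq0\}$ have the finite intersection property. Any point common to all of them gives the desired coupling. \FIN

\noindent\textbf{Proof of Proposition \ref{limits}:}
(a) Let $k=d$ and let $\mu_j$ be uniform on $\{\pm e_j\}$. Every coupling has $\|Z^*\|^2=d$. Averaging over $s\in\{\pm1\}^d$, we find an $s$ with $\Exp(s\cdot Z^*)^2\leq d$. Another coupling has $\bar Y=\pm s$, and then $(s\cdot\bar Y)^2=d^2$.

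(b) It suffices to take $d=3$. Let $k=2^L$, and index the units by $i=0,\dots,k-1$. If $i=\sum_li_l2^l$ in base two, put $t_i=\sum_li_lM^l$ with $M\geq4$. Consider a dyadic block $I$ of $2^n$ indices, with first point $t_I$. Its points lie within $2M^{n-1}$ of $t_I$, and all the others lie at distance at least $M^n/2$. For large $M$, the polynomial $q_I(t)=2-(t-t_I)^2/(2M^{n-1})^2$ therefore satisfies
\[
1\leq q_I(t_i)\leq2\quad(i\in I),\qquad q_I(t_i)\leq-2k\quad(i\notin I).
\]
Write $q_I(t)=y_I\cdot(1,t,t^2)$. Let $\mu_i$ be the law of $(\xi_i-p)(1,t_i,t_i^2)$, where $\xi_i$ is Bernoulli with parameter $p$. We take $p\leq1/2$ so small that $Kp|\sum_iq_I(t_i)|\leq1/8$ for all $I$. A coupling amounts to a random set $J=\{i:\xi_i=1\}$, and $\Exp|J|=pk$.

Consider $f_I(x)=(y_I\cdot x-|I|/2)^+$. Some coupling has $J=I$ with probability $p$, and for it $\Exp f_I(\bar Y)\geq p|I|/4$. On the other hand, for any coupling,
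\[
f_I(KZ^*)\leq\Big(K\sum_{i\in J}q_I(t_i)-|I|/4\Big)^+ .
\]
The right hand side is at most $2K|J|$, and it vanishes unless $J\subset I$ and $|I|<8K|J|$. For a given $J$, at most $\log_2(16K)$ blocks satisfy both conditions. If $Z^*$ had the stated property, summing over all blocks would give
\[
(L+1)pk/4\leq2K\log_2(16K)\,pk,
\]
which is false for large $L$. \FIN

\subsection{Proof of Theorem \ref{tails}}

By Proposition \ref{multi} we may write $Z=\sum_iX_i$, where $(X_i)$ is a coupling of the $\mu_i$ that maximizes $\sigma^2=\Exp\|Z\|^2$. Apply Theorem \ref{duality} to $\frac12\|\sum_ix_i\|^2$ and center the dual functions. We get $\varphi_i$ with $\Exp\varphi_i(X_i)=0$ and
\[
\tfrac12\Big\|\sum_ix_i\Big\|^2\leq\tfrac12\sigma^2+\sum_i\varphi_i(x_i),
\]
with equality almost surely at $(X_i)$. Let $v_i(z)=\sup_x\{z\cdot x-\varphi_i(x)\}$. Since $X_i$ is centered, $v_i(z)\geq\Exp(z\cdot X_i-\varphi_i(X_i))=0$. Together with the dual inequality, this gives
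\begin{equation}\label{vsum}
v_i\geq0,\qquad\sum_iv_i(z)\leq\tfrac12(\|z\|^2+\sigma^2)\quad\mbox{for all }z .
\end{equation}
Almost surely $\sum_i(Z\cdot X_i-\varphi_i(X_i))=\frac12(\|Z\|^2+\sigma^2)$. By (\ref{vsum}), each summand must then equal $v_i(Z)$. In particular,
\begin{equation}\label{slack}
\varphi_i(X_i)\leq Z\cdot X_i\quad\mbox{a.s.}
\end{equation}

As $v_i\geq0$, we have $\tau_i(z\cdot x_i-\varphi_i(x_i))\leq v_i(z)$ for $\tau_i\in[0,1]$. Summing and choosing $z=\sum_i\tau_ix_i$ gives $\|\sum_i\tau_ix_i\|^2\leq\sigma^2+2\sum_i\varphi_i(x_i)^+$. We put $x_i=\lambda_iY_i$, which has the same law as $X_i$. Subadditivity yields
\begin{equation}\label{reduction}
\ES_\beta\big(\max_\tau\|\bar Y_\tau\|^2\big)\leq\sigma^2+2\sum_i\ES_\beta\big(\varphi_i(X_i)^+\big).
\end{equation}
It remains to bound the last sum in three ways.

\emph{The factor $14d$.} For $r\geq0$ let $h_i(r)=\sup\{\varphi_i(x):0<\varphi_i(x)\leq r\|x\|\}$, with $\sup\emptyset=0$. This function is nondecreasing, and (\ref{slack}) gives $\varphi_i(X_i)^+\leq h_i(\|Z\|)$. If $0<\varphi_i(x)\leq r\|x\|$, then
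\[
v_i(2rG)\geq\big(2rG\cdot x-\varphi_i(x)\big)^+\geq\varphi_i(x)\Big(2G\cdot\frac{x}{\|x\|}-1\Big)^+ .
\]
Since $\Exp(2g-1)^+>0.39$, it follows that $0.39\,h_i(r)\leq\Exp v_i(2rG)$. The vector $2rG$ does not depend on $i$, so (\ref{vsum}) applies and
\[
2\sum_ih_i(r)\leq\frac{4dr^2+\sigma^2}{0.39}\leq10.3\,dr^2+2.6\,\sigma^2 .
\]
The expected shortfall is additive on the variables $h_i(\|Z\|)$. Hence (\ref{reduction}) is at most $3.6\sigma^2+10.3d\,\ES_\beta(\|Z\|^2)\leq14d\,\ES_\beta(\|Z\|^2)$.

\emph{The factor $1+1/\beta$.} We have $\Exp\varphi_i(X_i)^+=\Exp(-\varphi_i(X_i))^+\leq v_i(0)$ and $2\sum_iv_i(0)\leq\sigma^2$. The bound follows from (\ref{ESprop}).

\emph{The subgaussian bound.} By (\ref{slack}), $v_i(2Z)\geq2Z\cdot X_i-\varphi_i(X_i)\geq\varphi_i(X_i)$, so $\varphi_i(X_i)^+\leq v_i(2Z)$. Let $L=\log_2(2/\beta)\geq1$, and let $Z'$ have the law of $Z$ under any $(1-\beta)$-trimming of $\Prob$. For a unit vector $a$, the inequality $\min(1,u)\leq u^{1/L}$ gives
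\[
\Prob(|a\cdot Z'|>t)\leq\min\big\{1,(2/\beta)e^{-t^2/2K^2}\big\}\leq2e^{-t^2/2K^2L}.
\]
If $\epsilon$ is an independent random sign, $\epsilon Z'$ is thus centered and $K\sqrt L$-subgaussian. Since $v_i$ is convex and nonnegative, Theorem \ref{comparison} gives
\[
\Exp v_i(2Z')\leq2\Exp v_i(2\epsilon Z')\leq2\Exp v_i(2c_1K\sqrt L\,G).
\]
The last term therefore bounds $\ES_\beta(\varphi_i(X_i)^+)$. By (\ref{vsum}), (\ref{reduction}) is at most $3\sigma^2+8c_1^2K^2Ld$, and $\sigma^2\leq4K^2d$.

\emph{Sharpness.} Let $k=d$, and let $\mu_j$ give mass $1/2d$ to each of $\pm\sqrt d\,e_j$ and the rest to $0$. All couplings have $\Exp\|\bar Y\|^2=d$. So the uniform law on $\{\pm\sqrt d\,e_j\}_j$ is a barycenter, and for it $\|Z\|^2=d$. Let $m=\min\{d,\lfloor1/\beta\rfloor\}$. With probability $1/m$, choose $m$ units uniformly and give them nonzero errors with random signs. Set all remaining errors to zero. This is a coupling under which $\|\bar Y\|^2=md$ with probability $1/m\geq\beta$, and $\bar Y=0$ otherwise. \FIN

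\subsection{Proofs of Theorems \ref{locscatter}, \ref{minimax} and \ref{wide}}

Let $B_i\geq0$ be matrices with $\sum_iB_i\leq I_d$. For a unit vector $a$, the Cauchy--Schwarz inequality gives $\sum_i|a^tB_iz_i|\leq(\sum_iz_i^tB_iz_i)^{1/2}$. If $B_i=\sum_lb_{il}e_{il}e_{il}^t$ is a spectral decomposition, we conclude that
\begin{equation}\label{povm}
\max_\tau\Big\|\sum_i\tau_iB_iz_i\Big\|^2\leq\sum_{i,l}b_{il}(e_{il}\cdot z_i)^2,\qquad\sum_{i,l}b_{il}\leq d .
\end{equation}

\noindent\textbf{Proof of Theorem \ref{locscatter}:}
Choose coordinates in which $\Gamma=I_d$. The matrices $B_i=\lambda_i\Sigma_i^{1/2}$ then add up to $I_d$, and $\lambda_iY_i=B_iW_i$ with $W_i=\Sigma_i^{-1/2}Y_i$. Each $e_{il}\cdot W_i$ is a linear function of $Y_i$ with variance one. So (\ref{povm}) and subadditivity give the first claim. For independent normal errors, $\bar Y$ is normal with covariance $\sum_iB_i^2\leq I_d$, and $\|\bar Y\|$ is stochastically smaller than $\|G\|$.

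Taking expectations in (\ref{povm}) shows that $\tr\Cov(\bar Y)\leq d$, hence $\det\Cov(\bar Y)\leq1$, for every coupling. In the elliptical case let $W$ have the spherical law of the family with identity covariance. Then $Y_i=\Sigma_i^{1/2}W$ is a coupling with $\bar Y=W$, and it attains this bound. \FIN

\noindent\textbf{Proof of Theorem \ref{minimax}:}
Choose coordinates in which $S_*=I_d$, so that $\theta_*-\theta=\sum_i\Lambda_iY_i$. By (\ref{KKT}), every unit eigenvector $e$ of $\Lambda_i$ with positive eigenvalue satisfies $e^t\Sigma_ie=1$. Now (\ref{povm}) with $B_i=\Lambda_i$ and $z_i=Y_i$ gives $\ES_\beta(\|\theta_*-\theta\|^2)\leq d\kappa_\beta$.

For the converse take $Y_i=G+U_i$, where $G$ and the $U_i$ are independent and $\mathcal L(U_i)=N(0,\Sigma_i-I_d)$. We use the classical Bayesian argument for a normal mean. Give $\theta$ the prior $N(0,tI_d)$. Conditionally on $\theta+G$ and the $U_i$, the set $A$ is determined, and $\theta$ is normal with covariance $sI_d$, where $s=t/(1+t)$. If $\phi_s$ is the density of $N(0,sI_d)$, it follows that for every $u>0$
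\[
1-\beta-u\sup_\theta\Exp\,\ell_d(A)\leq\int(\phi_s-u)^+d\ell_d .
\]
Let $t\to\infty$, and choose $u$ so that $\{\phi_1\geq u\}$ is the ball $B=\{\|x\|^2\leq\chi^2_{d,1-\beta}\}$. The right hand side tends to $1-\beta-u\,\ell_d(B)$. \FIN

\noindent\textbf{Proof of Theorem \ref{wide}:}
Let $v$ and $v'$ attain $D(x)$ and $D(y)$, and put $u_i=\min(v_i,v_i')$. Both are bounded by $w$, so $\sum_iu_i\geq1-2\alpha'>0$. Subtracting $\sum_iu_i(\hat\theta_i-x)$ from $\sum_iu_i(\hat\theta_i-y)$, we get
\[
(1-2\alpha')\|x-y\|_{\Gamma_\alpha}\leq D(x)+D(y).
\]
The Lipschitz function $D$ is therefore coercive and attains its minimum. Every minimizer satisfies $\|\tilde\theta-\theta\|_{\Gamma_\alpha}\leq2D(\theta)/(1-2\alpha')$, and $1-2\alpha'=(1-3\alpha)/(1-\alpha)$.

The $w$-weight of the units outside $\mathcal G$ is at most $\alpha'$, so the restriction of $w$ to $\mathcal G$ is admissible in $D(\theta)$. In coordinates where $\Gamma_\alpha=I_d$, apply (\ref{povm}) to the nonrandom matrices $B_i=w_i\Sigma_i^{1/2}$ and to $z_i=\Sigma_i^{-1/2}Y_i$, $i\in\mathcal G$. This gives $\ES_\beta(D(\theta)^2)\leq d\kappa_\beta$, and (\ref{ESprop}) yields the coverage. The last claim holds because $\lambda^{\mathcal G}$ is an $\alpha$-trimming of $\lambda$. \FIN

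\subsection{Proof of Theorem \ref{optimal}}

Gelbrich's bound \cite{Gelbrich} states that centered vectors with covariances $\Sigma$ and $H$ satisfy $\Exp(U\cdot V)\leq\|\Sigma^{1/2}H^{1/2}\|_*$. For part (c) we need a converse. Its proof uses the coordinatewise transport with which Talagrand \cite{Tal} proved his transportation inequality.

\begin{Lemm}\label{reverse}
There is a universal $c_0>0$ with the following property. If $W$ is centered and log-concave with identity covariance, and $M$ is any $d\times d$ matrix, some coupling of $W$ and $G$ has $\Exp(W^tMG)\geq c_0\|M\|_*$.
\end{Lemm}
\noindent{\bf Proof:} After rotating $W$ and $G$, we may assume that $M$ is diagonal with entries $m_1\geq\dots\geq m_d\geq0$. Write $h$ for differential entropy. The increasing map $T$ that transports $N(0,1)$ to a log-concave density on the line is continuously differentiable. Integration by parts, Jensen's inequality and a change of variables give
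\[
\Exp\,gT(g)=\Exp T'(g)\geq\exp\big(\Exp\log T'(g)\big)=e^{h(T(g))}/\sqrt{2\pi e}.
\]
Construct $W_j$ successively, by applying to $G_j$ the increasing map onto the conditional law of $W_j$ given $W_1,\dots,W_{j-1}$. By Jensen's inequality again,
\[
u_j:=\Exp W_jG_j\geq e^{h(W_j|W_1,\dots,W_{j-1})}/\sqrt{2\pi e}.
\]
The vector $(W_1,\dots,W_n)$ is log-concave with identity covariance, so Theorem \ref{slicing} gives $h(W_1,\dots,W_n)\geq-n\log c_2$. The chain rule and the arithmetic-geometric mean inequality now give $u_1+\dots+u_n\geq c_0n$ for all $n\leq d$, with $c_0=1/(c_2\sqrt{2\pi e})$. Summation by parts yields $\sum_jm_ju_j\geq c_0\sum_jm_j$. \FIN

\noindent\textbf{Proof of Theorem \ref{optimal}:}
(a) By Theorem \ref{locscatter}, some coupling has $\mathcal L(\bar Y)=N(0,\Gamma)$. Among the sets of probability at least $1-\beta$ for this law, the ellipsoid $\{\|x\|_\Gamma^2\leq\chi^2_{d,1-\beta}\}$ has the least volume.

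(b) Take $k=nd$ units with equal weights, indexed by $j\leq d$ and $l\leq n$. Let
\[
B_{jl}=\frac1n\Big((1-\varepsilon)e_je_j^t+\frac\varepsilon dI_d\Big),\qquad Y_{jl}=kB_{jl}W_{jl},
\]
where the $W_{jl}$ are standard normal vectors. Since $\sum B_{jl}=I_d$, we have $\Gamma=I_d$. Choose $\beta'>\beta$ with $t':=\ES_{\beta'}(|g|)>t$, and $z$ with $\Prob(|g|>z)=\beta'$. Split the probability space into events of probabilities $\beta'/2$, $\beta'/2$ and $1-\beta'$. On them, draw the $j$-th coordinates of the $W_{jl}$ independently from the law of $g$ conditioned on $g>z$, on $g<-z$ and on $|g|\leq z$, respectively. Let all other coordinates be independent standard normal variables. As $n\to\infty$ and $\varepsilon\to0$, the law of large numbers shows that $\|\bar Y\|\to t'\sqrt d$ in probability on the first two events. Their total probability exceeds $\beta$.

(c) Choose coordinates in which the valid ellipsoid is the unit ball. Then $\rho^2=(\det\Gamma)^{-1/d}\geq d/\tr\Gamma$. Let $V$ be the maximum of $\Exp\|\sum_i\lambda_iN_i\|^2$ over the couplings of the laws $N(0,\Sigma_i)$. Let $H$ be the covariance of a maximizing average $\bar N$. By Theorem \ref{locscatter}, $V\geq\tr\Gamma$. Also $\Exp\|\bar Y\|^2\leq V$ for every coupling of the $P_i$, since $(Y_1,\dots,Y_k)$ can be replaced by a normal vector with the same covariance.

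Gelbrich's bound gives
\[
V=\sum_i\lambda_i\Exp(N_i\cdot\bar N)\leq\sum_i\lambda_i\|\Sigma_i^{1/2}H^{1/2}\|_* .
\]
Apply Lemma \ref{reverse} to each $\Sigma_i^{-1/2}Y_i$ with $M=\Sigma_i^{1/2}H^{1/2}$, and glue the couplings along $G$. With $U=H^{1/2}G$ we get a coupling such that $\Exp(\bar Y\cdot U)\geq c_0V$. Note that $\Exp\|U\|^2=V$ and $\Exp\|U\|^4\leq3V^2$. Splitting according to whether $\|\bar Y\|\leq1$, and using H\"older's inequality,
\[
c_0V\leq\Exp\|U\|+\big(\Exp\|\bar Y\|^2\big)^{1/2}\big(\Exp\|U\|^4\big)^{1/4}\Prob(\|\bar Y\|>1)^{1/4}\leq\sqrt V+(3\beta)^{1/4}V .
\]
If $(3\beta)^{1/4}\leq c_0/2$, then $\tr\Gamma\leq V\leq4/c_0^2$, and so $\rho^2\geq c_0^2d/4$. \FIN

\end{document}
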